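# Reliability of formal interpretation with adaptive confidence bounds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A temporal logic interpretation of a cyber-physical system (CPS) is only as reliable as the search that failed to falsify it. The Gaussian process adaptive confidence bound (GP-ACB) algorithm of Chen, Sabato and Kong conducts this search with an exploration bonus that vanishes where the posterior mean is lowest. This paper asks how often the worst behaviour of the system hides there. For exact simulations on a $d$-dimensional box with a squared exponential prior, the probability of missing the optimum at fine tolerances is shown to be $\exp(-(\log\beta)^{d+1+o(1)})$, where $\beta$ is the confidence parameter. With the prescribed logarithmic schedule, the regret after $T$ simulations is almost surely $O((\log\log T)^d)$, while its expectation is $T^{1-o(1)}$. The exponent at which larger schedules remove this gap is determined exactly. A similar gap is then established for noisy simulations. Finally, the published regret bound is shown to fail on finite search spaces, where no schedule can repair it.

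**KEYWORDS** Cyber-physical systems; signal temporal logic; active learning; Gaussian processes; regret bounds

## 1. Introduction

Designers of safety-critical CPSs need statements that hold for every initial condition, although only a few conditions can be simulated. Chen, Sabato and Kong [1] proposed *formal interpretation* for this purpose. A user supplies a temporal logic template, and an active learning algorithm searches for the behaviour that comes closest to violating it. If the search overlooks that behaviour, the user receives a precise but false statement.

Their algorithm, GP-ACB, modifies the Gaussian process upper confidence bound (GP-UCB) rule [3]. It rescales the posterior mean to a function $\eta$ with range $[0,1]$ and multiplies the exploration bonus by $\sqrt\eta$. The least promising point therefore gets no bonus, however uncertain it is. This paper is interested in the following question: *how much does the rest of the search space reveal about this blind spot, and how large must the confidence parameter be to make up the difference?*

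*Related work.* GP-ACB was introduced in [2]. Both [1] and [2] state a regret bound of GP-UCB type for it, and we know of no other analysis. GP-UCB itself has regret $O(\sqrt T\operatorname{polylog}T)$ for the squared exponential kernel with noise [3]. Without noise, Iwazaki [4] proved bounded regret for functions in the reproducing kernel Hilbert space. These arguments require a valid upper confidence bound at the optimum, which the factor $\eta$ removes. Related failures are known for greedy bandit algorithms [5] and for expected improvement with analytic kernels [6].

Several of our tools are borrowed. Martingale proofs of consistency appear in [7], and the comparison of greedy selection with Kolmogorov widths through determinants follows [8]. The small-ball estimate (11) is known [9], and polynomials with a prescribed zero and nearly minimal norm go back to Halász [10].

*Contributions.* There are three. *First*, we bound the failure probability of GP-ACB with exact simulations from both sides, with exponents that match up to powers of $\log\log\beta$. *Second*, we separate its almost-sure regret from its expected regret, with and without noise, and find the critical schedule exponent in the noise-free case. *Third*, we disprove the regret bound of [1, Theorem 2] and prove a valid replacement on boxes.

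Section 2 gives the background and Section 3 states the problem. Section 4 describes the mechanism behind the results, which are stated in Section 5. Section 6 contains two analytical case studies, and Section 7 concludes. Proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Signal temporal logic

The robustness degree of a signal against a formula is a real number that is positive for satisfaction and negative for violation. One template suffices here: $\varphi_\pi=G(y<\pi)$, 'the output always stays below $\pi$'. Its robustness degree is $\pi-f(x)$, where $f(x)$ is the peak of the output generated from the initial state $x$.

### 2.2. Gaussian processes

Let $D=[0,1]^d$, with coordinates $x^{(j)}$, maximum norm $|\cdot|$ and corner $\mathbf 1=(1,\dots,1)$. For a function $h$, write $\|h\|=\max_D|h|$ and $\operatorname{osc}h=\max_Dh-\min_Dh$. We use the automatic relevance determination kernel of [1], scaled to unit variance:

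$$k(x,x')=\exp\Big(-\tfrac12\sum_jw_j(x^{(j)}-x'^{(j)})^2\Big),\qquad w_j>0.$$

Put $k_x=k(x,\cdot)$, $\chi=k_0$ and $a_\alpha=\sqrt{w^\alpha/\alpha!}$ for $\alpha\in\mathbb N^d$. The functions $e_\alpha(x)=a_\alpha\chi(x)x^\alpha$ form an orthonormal basis of the reproducing kernel Hilbert space $H$ [11]. The centred Gaussian process (GP) with kernel $k$ is $\sum Z_\alpha e_\alpha$, with independent standard normal $Z_\alpha$.

For an entire function $F$, define

$$\|F\|_*=\sup_{z\in\mathbb C^d}|F(z)|e^{-\kappa\|z\|_2^2},\qquad\kappa=3\max_jw_j.$$

Since $\sum4^{|\alpha|}|e_\alpha(z)|^2\le e^{2\kappa\|z\|_2^2}$, we have $\|h\|_*\le\|h\|_H$ and $\|e_\alpha\|_*\le2^{-|\alpha|}$.

## 3. System definition and problem statement

### 3.1. System definition

**Assumption 1.** The initial set is $D$, and $f$ is a centred GP with known kernel $k$.

**Assumption 2.** Simulation $t$ returns $y_t$, which is $f(x_t)$ plus independent $\mathcal N(0,\lambda)$ noise. The variance $\lambda\ge0$ is known.

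**Remark 1.** Any box reduces to $D$ by rescaling the $w_j$. Throughout, $c$ and $C$ denote positive constants depending only on $d,w,\lambda$. They may change from line to line. Implied constants in almost-sure statements may be random.

### 3.2. Problem statement

Let $x^*$ maximise $f$, and put

$$r_t=f(x^*)-f(x_t),\qquad R_T=\sum_{t\le T}r_t,\qquad\underline r_T=\min_{t\le T}r_t.$$

After $T$ exact simulations, the natural interpretation at tolerance $\iota$ is $\varphi_{\hat\pi}$ with $\hat\pi=\max_{t\le T}y_t+\iota$. Some initial state has negative robustness against it precisely when $\underline r_T>\iota$.

**Problem 1.** (Reliability of GP-ACB) *Determine how $\mathbb P(\underline r_T>\iota)$ and $R_T$ depend on the confidence parameters.*

## 4. The blind spot of the GP-ACB algorithm

Let $\mu_t$ and $\sigma_t$ be the posterior mean and standard deviation after $t$ simulations, and set $s_t=\sigma_{t-1}(x_t)$. At a fixed step $t$, write $\mu=\mu_{t-1}$, $\sigma=\sigma_{t-1}$ and $L=\operatorname{osc}\mu$. Given a schedule $1\le\beta_1\le\beta_2\le\cdots$ and any first point $x_1$, GP-ACB selects

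$$x_t\in\operatorname*{argmax}_{x\in D}\Big(\mu(x)+\sqrt{\beta_t\eta(x)}\,\sigma(x)\Big),\qquad\eta=\frac{\mu-\min_D\mu}{L}.\tag{1}$$

We set $\eta\equiv1$ when $L=0$. Ties are broken by any measurable rule. The selection gives

$$\|\sqrt\eta\,\sigma\|\le\sqrt{\eta(x_t)}\,s_t+L/\sqrt{\beta_t}.\tag{2}$$

Thus the algorithm controls only a weighted uncertainty. Analyticity allows the weight to be removed at a price.

**Proposition 1.** *Let $m\ge2$ be an integer. If $\|\eta\|_*\le m^m$ and $\|\sigma\|\ge m^{-m}$, then*

$$\|\sigma\|\le C^m\big(s_t+L/\sqrt{\beta_t}\big).$$

**Remark 2.** Informally, $m$ is the polynomial degree needed to describe $\eta$. A blind spot can then survive only when $m\gtrsim\log\beta$. Such a shape requires about $m^d$ coefficients of $f$ to be as small as $m^{-cm}$, which suggests the exponent $d+1$. The main work is to show that the algorithm really does get trapped with roughly this probability. The proposition is proved in Appendix 8.1.

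## 5. Solutions

### 5.1. Exact simulations

For a confidence parameter $\beta$, put

$$\ell=\max(3,\log\beta),\qquad\zeta=\exp(-\beta^{1/(4d)}).$$

Write $\ell_t$ and $\zeta_t$ for their values at $\beta_t$.

**Theorem 1.** *Let $\lambda=0$, $\beta_t\equiv\beta\ge C$ and $T\ge\beta$.*

*(a) If $\zeta\le\iota\le\exp(-\ell\log^8\ell)$, then*

$$\exp(-C\ell^{d+1}\log^{6d+7}\ell)\le\mathbb P(\underline r_T>\iota)\le\exp(-c\,\ell^{d+1}\log\ell).$$

*(b) If $\iota\ge\exp(-c\,\ell\log\ell)$, then $\mathbb P(\underline r_T>\iota)\le\sqrt\zeta$.*

**Remark 3.** At a fixed tolerance, part (b) shows that GP-ACB is very reliable for large $\beta$. The failures in (a) involve nearly flat functions and small errors. However, the lower bound is uniform in $T$, so further simulations cannot remove them.

**Theorem 2.** *Let $\lambda=0$.*

*(a) Whenever $\beta_T\ge C$,*

$$T\exp(-C\ell_T^{d+1}\log^{6d+7}\ell_T)\le\mathbb ER_T\le C\beta_T^{1/4}+C\sum_{t\le T}\exp(-c\,\ell_t^{d+1}\log\ell_t).$$

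*(b) If $\liminf\beta_t/\log t>2$, then almost surely $R_T=O(\ell_T^d)$.*

The proofs are in Appendices 8.3–8.5.

### 5.2. Noisy simulations

For $\lambda>0$, let $\gamma_n$ be the maximal information gain from $n$ observations, and put $C_1=8/\log(1+1/\lambda)$. By [3, Lemmas 5.3–5.4 and Theorem 5], every finite set $I$ of steps satisfies

$$\sum_{t\in I}s_t^2\le\tfrac14C_1\gamma_{|I|}\le C\log^{d+1}(|I|+1).\tag{3}$$

Subsets are allowed because discarding observations increases variances.

**Theorem 3.** *Let $\lambda>0$.*

*(a) If $\liminf\beta_t/\log t>2$, then almost surely $R_T\le\sqrt{C_1T\beta_T\gamma_T}+O(1)$.*

*(b) If $\beta_t=O(\log t)$, then $\limsup_{T\to\infty}\log\mathbb ER_T/\log T=1$.*

**Remark 4.** Part (a) recovers the rate stated in [1], on a box and with a random additive constant. For the schedule of [1], part (b) shows that this constant has infinite expectation. The proofs are in Appendices 8.5 and 8.6.

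## 6. Case studies

### 6.1. Choice of the schedule

The schedule of [1] satisfies $\beta_t\sim4\log t$. Substitution in Theorem 2 gives the following.

**Corollary 1.** *Let $\lambda=0$. If $\beta_t\sim4\log t$, then*

$$R_T=O((\log\log T)^d)\ \text{ almost surely},\qquad\mathbb ER_T=T\exp\big(-(\log\log T)^{d+1+o(1)}\big).$$

*If $\beta_t=\exp((\log t)^a)$ with $0<a<1$, then*

$$\mathbb ER_T=\begin{cases}T^{1-o(1)},&a<1/(d+1),\\T^{o(1)},&a\ge1/(d+1).\end{cases}$$

Hence no power of $\log t$ is enough. The critical exponent decreases with the dimension, because nearly flat functions become rarer.

### 6.2. Discretised search spaces

The benchmark in [1] replaces the box by finitely many random points. This removes the protection of Proposition 1.

**Theorem 4.** *Let $\lambda\ge0$. Replace $D$, in the algorithm and in the regret, by a finite subset $D'$ with at least two points. Suppose that $k_{x_1}$ has a unique minimiser on $D'$. There is $p_0>0$, independent of the schedule, such that*

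$$\mathbb P(r_t\ge1\text{ for all }t)\ge p_0.$$

**Remark 5.** Theorem 2 of [1] asserts sublinear regret with probability at least $1-\delta^p$, where $p=\min_t\eta(x_t)$. On two points, (1) always has $\eta(x_t)=1$, so the assertion fails for $\delta<p_0$. The argument in [1] needs a lower bound on $\eta(x^*)$, whereas $p$ concerns only sampled points. Theorem 4 is proved in Appendix 8.7.

## 7. Conclusions and future work

This paper determined the cost of withholding exploration from unpromising points. On a box, GP-ACB with its logarithmic schedule almost surely overcomes its blind spot, but rare delays make its expected regret nearly linear. On a finite set, the blind spot can be permanent. We have not determined (i) the exact power of $\log\log\beta$ in Theorem 1, (ii) the critical schedule under noise, or (iii) the effect of estimating the hyper-parameters.

## 8. Appendix

### 8.1. Proof of Proposition 1

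Suppose that $F$ is entire and $|F(z)|\le e^{2\kappa\|z\|_2^2}$. Let $F_M$ be its Taylor polynomial of degree less than $M$. Cauchy's estimates on polydiscs of radius $\sqrt{|\alpha|}$ give

$$\|F-F_M\|_{C^1(D)}\le(C/M)^{M/2}.\tag{4}$$

The largest coefficient of a polynomial of degree less than $M$, in absolute value, agrees with its norm on $D$ up to a factor $C^M$. Gelfond's inequality [12, Lemma 1.6.11] says that this largest coefficient is multiplicative up to a factor $2^s$, where $s$ is the sum of the partial degrees of the product. Hence such polynomials satisfy $\|pq^2\|\ge C^{-M}\|p\|\|q\|^2$.

**Lemma 1.** *Let $m\ge2$ and $\|u\|_*,\|h\|_*\le1$.*

*(a) $\|\nabla h\|\le Cm^2(\|h\|+m^{-m})$.*

*(b) If $\|u\|,\|h\|\ge m^{-m}$, then $\|uh^2\|\ge C^{-m}\|u\|\|h\|^2$.*

*Proof.* Take $M$ to be a sufficiently large constant multiple of $m$. The errors in (4) are then a small fraction of $C^{-M}m^{-3m}$, with $C$ from the product inequality. Markov's inequality for polynomial derivatives gives (a), and the product inequality gives (b). ∎

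Let $z$ maximise $\sigma$, and let $h$ be the posterior covariance with $f(z)$, divided by $\sigma(z)$. The posterior covariance operator on $H$ lies between $0$ and the identity, so

$$\|h\|_H\le1,\qquad|h|\le\sigma,\qquad\|h\|=\|\sigma\|.\tag{5}$$

Lemma 1(b) with $u=m^{-m}\eta$ gives $\|\sigma\|\le C^m\|\sqrt\eta\,\sigma\|$. Inequality (2) completes the proof. ∎

### 8.2. Auxiliary estimates

Let $S$ be the supremum over $t$ of the posterior expectations of $\sum2^{-|\alpha|}|Z_\alpha|$. Then $\|\mu_t\|_*\le S$ for all $t$. Together with Doob's inequality, this gives

$$L\le CS,\qquad\|\eta\|_*\le CS/L,\qquad\mathbb P(S>v)\le Ce^{-v}.\tag{6}$$

The *width* $\delta_j$ of a subset of $H$ is the infimum, over $j$-dimensional subspaces, of the largest distance of its points from the subspace.

**Lemma 2.** *Let $z_1,\dots,z_J$ lie in a set with widths $\delta_j$, and let $\Delta_i$ be the distance of $z_i$ from the span of its predecessors. Then*

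$$\prod_{i\le J}\Delta_i\le J^{J/2}\prod_{0\le j<J}\delta_j.\tag{7}$$

*In particular, if $j\ge1$ and $\Delta_i^2>2j\delta_0\delta_j$ for every $i$, then $J<2j$.*

*Proof.* The left side is the product of the singular values of the operator with columns $z_i$. Its $(j+1)$th singular value is at most $\sqrt J\delta_j$. For the last assertion, apply (7) to $2j$ vectors. ∎

When $\lambda=0$, we have $s_t=\operatorname{dist}(k_{x_t},V_{t-1})$, where $V_t=\operatorname{span}(k_{x_1},\dots,k_{x_t})$. Every $k_x$ is within $(C/M)^{M/2}$ of the span of $\{e_\alpha:|\alpha|<M\}$. Taking $M=Cm$ in Lemma 2 yields

$$\#\{t:s_t\ge m^{-m}\}\le Cm^d\qquad(m\ge2).\tag{8}$$

**Lemma 3.** *Let $\lambda\ge0$, $\beta\ge C$ and $2\le B\le\sqrt\beta$. At each step, with probability at least $1-\beta^Ce^{-(B-1)^2/2}$,*

$$|f-\mu|\le B\sigma+e^{-\beta}\quad\text{on }D.\tag{9}$$

*Proof.* Given the past, $f-\mu=\sum Y_\alpha e_\alpha$ with jointly Gaussian, centred coefficients of variance at most one. Put $M=\lceil\beta\rceil$. The part with $|\alpha|\ge M$ has expected supremum and pointwise standard deviation at most $e^{-3\beta}$. Its supremum exceeds $e^{-2\beta}$ with probability at most $e^{-\beta}$.

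The remaining part has the law of $\chi(x)\langle p(x),\xi\rangle$. Here $\xi$ is standard normal in $\mathbb R^N$, $N=M^d$, and $p$ is a polynomial map of degree less than $M$ with $\chi\|p\|_2\le\sigma+e^{-3\beta}$.

Any $s$ real polynomials of degree at most $2M$ in $d$ variables realise at most $(CMs)^d$ sign vectors [13]. Apply this to the polynomials $p_i$ and $N^4p_i^2-j^2\|p\|_2^2$, $1\le j\le N^2$. Where $p\ne0$, the signs determine $p/\|p\|_2$ to within Euclidean distance $N^{-3/2}$. These directions therefore have an $N^{-3/2}$-net of size $\beta^C$. A union bound at level $B-1$ over the net, together with $\mathbb P(\|\xi\|_2>N^{3/2})\le2Ne^{-N^2/2}$, proves (9). ∎

Put $b_\alpha=4^{-|\alpha|}a_\alpha$ and $\Lambda(\epsilon)=\#\{\alpha:b_\alpha\ge\epsilon\}$.

**Lemma 4.** *Let $\epsilon\le1/2$. After exact observations at fewer than $\Lambda(\epsilon)$ points,*

$$\|\sigma\|\ge\epsilon\exp\big(-C\sqrt{\log(1/\epsilon)}\big).\tag{10}$$

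*Proof.* Let $T_\alpha$ be the tensor products of the monic Chebyshev polynomials of $[0,1]$. In one variable the zeros lie in $[0,1]$, so

$$\|a_j\chi T_j\|_H\le\sum_{r\le j}\binom jr\frac{a_j}{a_{j-r}}\le\sum_r\frac{(wj)^{r/2}}{r!}=e^{\sqrt{wj}}.$$

Some $h=\chi\sum_{b_\alpha\ge\epsilon}c_\alpha a_\alpha T_\alpha$ with $\max|c_\alpha|=1$ vanishes at all observed points. The $T_\alpha$ are orthogonal for the product arcsine law, with norms at least $4^{-|\alpha|}$. Hence $\|h\|\ge c\epsilon$. All indices in the sum satisfy $|\alpha|\le C\log(1/\epsilon)$, so $\|h\|_H\le\exp(C\sqrt{\log(1/\epsilon)})$. Finally, $|h|\le\|h\|_H\sigma$. ∎

For large $m$, we have $\Lambda(m^{-m/3})\ge cm^d$. We can therefore fix $cm^d$ points, each with standard deviation at least $m^{-m/2}$ given the preceding ones. Each later value is within $m^{-m}$ of the first with conditional probability at most $m^{-m/2}$. Thus

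$$\mathbb P(\operatorname{osc}f\le m^{-m})\le\exp(-cm^{d+1}\log m).\tag{11}$$

### 8.3. Proof of the upper bounds in Theorems 1 and 2(a)

Let $U$ be the maximal score in (1). If (9) holds with $\beta=\beta_t$, then

$$\mu(x^*)+B\sigma(x^*)\le U\quad\Longrightarrow\quad r_t\le2\sqrt{\beta_t}\,s_t+2e^{-\beta_t}.\tag{12}$$

We also need, for $\lambda=0$,

$$s_2\ge c/(1+|y_1|).\tag{13}$$

Indeed, $\mu_1=y_1k_{x_1}$ and $\sigma_1^2=1-k_{x_1}^2$. If $y_1\le0$, then $x_2$ maximises $\sigma_1$. If $y_1>0$, compare $x_2$ with a point at a small distance $\rho$ from $x_1$. This gives $s_2\ge c\rho-Cy_1\rho^2$, and we take $\rho$ to be a small multiple of $1/(1+y_1)$.

**Lemma 5.** *Let $\lambda=0$, $t\ge3$ and $\beta=\beta_t\ge C$. Outside an event of probability $C\zeta$, the inequality $s_t\le\zeta^2$ implies that $r_t\le\zeta$ or $\operatorname{osc}f\le e^{-c\ell\log\ell}$.*

*Proof.* By (13), $\mathbb P(|y_2-y_1|<\zeta)\le C\zeta$. Using also (6) and Lemma 3, we may assume that $L\ge\zeta$, that $S\le\beta$, and that (9) holds with $B=\beta^{1/4}$.

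If the premise of (12) holds, then $r_t\le\zeta$. Otherwise $\eta(x^*)<B^2/\beta\le1/2$. Since $U\ge\max\mu$, it follows that $B\|\sigma\|>L/2$.

Let $m\ge2$ be least with $m^{-m}\le L/\beta^2$. Proposition 1 applies, and $s_t\le L/\sqrt\beta$, so

$$L/(2B)<\|\sigma\|\le2C^mL/\sqrt\beta.$$

Hence $m\ge c\ell$. By the minimality of $m$,

$$\operatorname{osc}f\le L+2B\|\sigma\|+2e^{-\beta}\le7C^m\beta^2(m-1)^{-(m-1)}\le m^{-m/2}.\qquad∎$$

By (8), at most $C\beta_T^{1/4}$ steps $t\le T$ have $s_t>\zeta_t^2$. For constant $\beta$, some step $3\le t\le\beta$ therefore has $s_t\le\zeta^2$. A union bound gives, for $\iota\ge\zeta$,

$$\mathbb P(\underline r_T>\iota)\le C\beta\zeta+\mathbb P(\iota<\operatorname{osc}f\le e^{-c\ell\log\ell}).$$

With (11), this proves both upper bounds in Theorem 1.

For Theorem 2(a), use $r_t\le\operatorname{osc}f$, which has a finite second moment. The first two steps and those with $s_t>\zeta_t^2$ contribute at most $C\beta_T^{1/4}$. By Lemma 5, Cauchy–Schwarz and (11), any other step contributes at most $C\sqrt{\zeta_t}+\exp(-c\ell_t^{d+1}\log\ell_t)$. The first term, and the steps with bounded $\beta_t$, are absorbed by enlarging $C$. ∎

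### 8.4. Proof of the lower bounds in Theorems 1 and 2(a)

Let $\lambda=0$, and let $\beta=\beta_T$ be large. Set

$$n=\lceil\ell\log^4\ell\rceil,\quad m=\lceil n\log^2n\rceil,\quad A=e^{-n\log^3n},\quad N=\Lambda(Ae^{n/4}),\quad\omega(x)=\prod_j(x^{(j)})^n.$$

Stirling's formula gives $N\asymp m^d$. By Lemma 4,

$$\text{fewer than }N\text{ distinct observations leave }\|\sigma\|\ge10A.\tag{14}$$

We will construct an event on which GP-ACB never selects $N$ distinct points. The first step is to show that weighted uncertainty can be made much smaller than $A$ with substantially fewer than $N$ conditions.

**Lemma 6.** *Fix $C_0$, and let $X_0\subset D$ have at most $C_0n^d$ points. Let $Q$ project onto the orthogonal complement of $\{k_x:x\in X_0\}$, and let $\delta_j$ be the widths of $\{\omega(x)Qk_x:x\in D\}$. For large $n$, there are integers $J\asymp m^d$ and $K\ge cm^d/\log^3n$ such that*

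$$|X_0|+J+2K\le N,\qquad\delta_J\le Ae^{-n/10}.$$

*Proof.* Put $N'=\Lambda(Ae^{n/2})\asymp m^d$ and $K=\lfloor(N-N')/3\rfloor$. Fix $\alpha_2,\dots,\alpha_d\le cm$. As $\alpha_1$ increases from zero, $b_\alpha$ starts above $Ae^{n/2}$ and tends to zero. While it exceeds $A$, it loses at most a factor $n$ per step. Hence $N-N'\ge cm^{d-1}n/\log n$, which gives the bound on $K$.

By duality, it suffices to find $J$ continuous linear conditions that force $\|\omega h\|\le Ae^{-n/10}$ whenever $\|h\|_H\le1$ and $h$ vanishes on $X_0$. Write $h=\chi F$. In one variable,

$$\sum_ra_{j+r}\binom{j+r}r\le a_j\sum_r\frac{(w(j+r))^{r/2}}{r!}\le Ca_je^{C\sqrt j}.$$

Taking products gives

$$\|\partial^\alpha F\|/\alpha!\le Ca_\alpha e^{C\sqrt{|\alpha|}}.\tag{15}$$

*Case $d\ge2$.* Here $|X_0|\le K$, and we take $J=N'$. Expand $F$ in the tensor products $P_\alpha$ of the monic Jacobi polynomials for the weight $x^{2n}$ on $[0,1]$. By Rodrigues' formula, the coefficient of $P_\alpha$ is an average of $\partial^\alpha F/\alpha!$, so it obeys (15).

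For a nondecreasing weight, an orthogonal polynomial times the square root of the weight attains its largest modulus at the right endpoint [14, Theorem 7.2]. Consequently

$$\|\omega P_\alpha\|=\prod_j\binom{2n+2\alpha_j}{\alpha_j}^{-1}.$$

For $i\ge1$, we have $\binom{2n+2i}i\ge(1+n/i)^i\binom{2i}i\ge2^{\min(n,i)}4^i/(2i+1)$. Require the $N'$ coefficients with $b_\alpha\ge Ae^{n/2}$ to vanish. Every other index has some $\alpha_j\ge n$, since otherwise $b_\alpha\ge n^{-Cn}$. Therefore

$$\|\omega h\|\le C2^{-n}\sum_{b_\alpha<Ae^{n/2}}b_\alpha e^{C\sqrt{|\alpha|}}\le2^{-n}Ae^{n/2+o(n)}\le Ae^{-n/10}.$$

For the middle inequality, split the sum at $|\alpha|=\log(1/A)$. Beyond this point its terms are at most $e^{-2|\alpha|}$.

*Case $d=1$.* Take $J=N'-|X_0|$. The polynomial $\psi(z)=(1-z)\sum_{i<i_0}(\varrho z)^i$ has $\psi(0)=1$ and $\psi(1)=0$. On the unit circle, $|\psi|\le2(1+\varrho^{i_0})/(1+\varrho)$. Fix $\varrho\in(0,1)$ and $i_0$ so that this bound is at most $2^{1/(4C_0+4)}$.

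List $X_0$ together with $n$ copies of $0$ as the points $(1+\cos\phi_i)/2$. Put $\Psi(z)=\prod_i\psi(ze^{\mathrm i\phi_i})\psi(ze^{-\mathrm i\phi_i})$ and $M=N'+n$. The real polynomial $\Psi$ has degree $O(n)<M$ and modulus at most $2^{n/2}$ on the circle. Hence

$$P(x)=4^{-M}\big(z^{-M}\Psi(z)+z^M\Psi(1/z)\big),\qquad x=(2+z+1/z)/4,$$

is monic of degree $M$, vanishes on the list with multiplicity, and has $\|P\|\le2^{-n}4^{-N'}$.

Move each remaining zero of $P$ to the nearest point of $[0,1]$. This does not increase $\|P\|$. Write $P=x^n\Pi$, and require $F$ to vanish at the zeros of $\Pi$ with multiplicity. These are $J$ conditions beyond vanishing on $X_0$. The interpolation remainder gives $|F|\le|\Pi|\,\|F^{(N')}\|/N'!$. By (15), $\|\omega h\|\le2^{-n}b_{N'}e^{o(n)}$. The sequence $b_j$ is unimodal with $b_0=1$, so $b_{N'}<Ae^{n/2}$, and the result follows. ∎

*Step 1: the event.* Put $g=\chi\omega^2/\chi(\mathbf 1)$, $\Gamma=\|g\|_H\le n^{Cn}$ and $\theta=n^{-7dn}$. For large $n$, we have $0\le g\le\prod_jx^{(j)}$. Thus $g$ has range $[0,1]$, and

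$$g(\mathbf 1)-g(x)\ge|x-\mathbf 1|,\qquad\omega^2\le g\le C\omega^2.$$

Apply Gram–Schmidt to the kernel sections at the successive distinct samples, obtaining $v_1,v_2,\dots$. The posterior mean is $\sum\xi_iv_i$. Each innovation $\xi_i$ is standard normal given the past, and the past determines $v_i$.

Let $\mathcal E$ be the event that

$$|\xi_i-A\langle g,v_i\rangle_H|\le A\theta/N$$

for every $i\le N$ occurring by time $T$, and that $|y_2-y_1|\ge s_2A\theta/(2N)$ if $T\ge2$. Each innovation is restricted to a subset of $[-1,1]$ of length at least $A\theta/N$. Hence

$$\mathbb P(\mathcal E)\ge\big(A\theta/(5N)\big)^N\ge\exp(-C\ell^{d+1}\log^{6d+7}\ell).\tag{16}$$

On $\mathcal E$, while at most $N$ distinct points have been observed, $\mu/A$ is within $H$-distance $\theta$ of the projection of $g$ onto their span. Therefore

$$|\mu/A-g|\le\theta+\Gamma\sigma,\qquad\|\mu/A-g\|_H\le2\Gamma.\tag{17}$$

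Suppose that, on $\mathcal E$, an $N$th distinct point is selected by time $T$. Steps 2–4 concern the run up to that selection, so (14) and (17) apply throughout.

*Step 2: the shape is learned.* Consider a step $t\ge3$ with $\|\sigma\|>\theta/\Gamma$. By (13) and (17), $cA\theta/N\le L\le CA\Gamma$ and $\|\eta\|_*\le n^{Cn}$. Proposition 1, with parameter $Cn$, gives $s_t\ge n^{-Cn}$. By (8), this initial phase ends with a sample set $X_0$ of at most $C_0n^d$ points, where $C_0$ depends only on $d$ and $w$.

Afterwards $\|\mu/A-g\|\le2\theta$. Lemma 1(a), with parameter $Cn$, bounds the gradient of this difference by $Cn^2\theta$. Thus

$$\mu(\mathbf 1)-\mu(x)\ge\tfrac12A|x-\mathbf 1|,\qquad L\le2A,\qquad\|\eta-g\|\le C\theta.$$

Put $\rho_t=|x_t-\mathbf 1|$, $q_t=\sqrt{\eta(x_t)}\,s_t$ and $\epsilon=A/(2\sqrt\beta)$. Since $\eta(\mathbf 1)=1$, comparison with the corner in (1) gives

$$s_t\ge q_t\ge\sigma(\mathbf 1)+\epsilon\rho_t.\tag{18}$$

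Let $\tau=\|\omega\sigma\|$. Since $\|\sigma\|\ge A\ge m^{-m}$, the function $h$ in (5) satisfies $\|\nabla h\|\le Cm^2\|h\|$. Moving its maximiser into $[n^{-3},1]^d$ loses at most half its value. Hence $\tau\ge\frac12n^{-3dn}\|\sigma\|$, and

$$\|(\sqrt\eta-\sqrt g)\sigma\|\le Cn^{-dn/2}\tau=o(\beta^{-2})\tau.\tag{19}$$

*Step 3: few points are selected near the corner.* For steps after the initial phase with $0<\rho_t<1/\beta$, put $u_t=(k_{x_t}-k_{\mathbf 1})/\rho_t$. These vectors have norm at most $C$. The map $x\mapsto k_x$ is entire, so its Taylor expansion at $\mathbf 1$ through order $i$ approximates each $u_t$ to within $\beta^{-i/2}$. Take $i=\lceil14\log(1/\epsilon)/\ell\rceil$. All $u_t$ then lie within $\epsilon^7$ of one subspace of dimension $j\le\log^Cn$.

Let $W_t=V_t+\mathbb Rk_{\mathbf 1}$, so that $u_t\in W_t$. Modulo $V_{t-1}$, the pairs $(k_{x_t},u_t)$ and $(k_{\mathbf 1},u_t)$ span parallelograms of equal area. That is,

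$$s_t\operatorname{dist}(u_t,V_t)=\sigma(\mathbf 1)\operatorname{dist}(u_t,W_{t-1}).$$

By this identity and (18),

$$\operatorname{dist}(u_t,V_t)\le\operatorname{dist}(u_t,W_{t-1}),\qquad\operatorname{dist}(u_t,V_{t-1})\ge\epsilon.$$

Lemma 2 shows that fewer than $2j$ of these steps have $\operatorname{dist}(u_t,W_{t-1})\ge\epsilon^3$.

At each remaining step, project $u_t$ onto $V_t$. The projection is within $2\epsilon^3$ of the fixed subspace and at distance at least $\epsilon/2$ from $V_{t-1}$, which contains the earlier projections. Lemma 2 again allows fewer than $2j$ steps. Including the corner itself, at most $p=4j\le\log^Cn$ distinct points are selected with $\rho_t<1/\beta$.

*Step 4: few points are selected elsewhere.* Call a step after the initial phase *far* if $\rho_t\ge1/\beta$. At such a step, (18) gives $A\le2\beta^{3/2}q_t$. By (2) and (19),

$$\tau/2\le q_t+2A\le5\beta^{3/2}q_t.$$

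The error in (19) is therefore $o(q_t)$, so $q_t\le C\omega(x_t)s_t$. It follows that

$$\omega(x_t)s_t\ge\beta^{-2}\max(\tau,A).\tag{20}$$

Take $Q,J,K,\delta_j$ from Lemma 6, and suppose that there are $J+K$ far steps. The corresponding vectors $\omega(x_t)Qk_{x_t}$ have successive distances at least $\omega(x_t)s_t$. Before far step number $i+1$, at most $i+p$ points outside $X_0$ have been observed, so $\tau\ge\delta_{i+p}$.

Use this bound in (20) for $0\le i<J-p$, and use $A$ for the other $K+p$ steps. The widths are positive, because the set spans an infinite-dimensional space, and they are at most one. Cancelling $\delta_p\cdots\delta_{J-1}$ in (7) gives

$$A^{K+p}\le(\beta^2\sqrt N)^N\delta_J^K.$$

By Lemma 6,

$$\frac n{10}\le\frac pK\,n\log^3n+\frac NK(2\ell+\log N).$$

Here $K\ge cn/\log n$, $N/K\le C\log^3n$ and $\ell\le Cn/\log^4n$. The right side is therefore $o(n)$, which is impossible. The number of distinct points is thus less than $|X_0|+J+K+p\le N$, contradicting the supposition in Step 1.

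*Step 5: the optimum is missed.* On $\mathcal E$, both (14) and (17) now hold at time $T$. Every observed value is at most $2A$. At a maximiser $z$ of $\sigma_T$, we have $\mu_T(z)\ge-A-\frac12\|\sigma_T\|$, since $A\Gamma\le\frac12$. With conditional probability greater than $0.15$,

$$f(z)\ge\mu_T(z)+\|\sigma_T\|\ge4A.$$

Hence $\mathbb P(\underline r_T\ge2A)\ge0.15\,\mathbb P(\mathcal E)$. Since $\log(1/A)\sim\ell\log^7\ell$ and $R_T\ge T\underline r_T$, estimate (16) proves both lower bounds. ∎

### 8.5. Proof of Theorems 2(b) and 3(a)

We first show that, almost surely, $\operatorname{osc}\mu_t\ge t^{-10}$ for large $t$. For $\lambda=0$, this follows from $y_1\ne y_2$.

For $\lambda>0$, Cauchy–Schwarz for the posterior precision operator gives

$$h(x)^2\le\sigma_t^2(x)\Big(\|h\|_H^2+\lambda^{-1}\sum_{i\le t}h(x_i)^2\Big),\qquad h\in H.\tag{21}$$

Taking $h=k_x$ shows that $s_t^2\ge c/t$. Given the past, $\mu_t(x_t)$ is Gaussian with standard deviation $s_t^2/\sqrt{s_t^2+\lambda}\ge c/t$. By Borel–Cantelli, $|\mu_t(x_t)|\ge t^{-3}$ eventually. We may therefore assume $|\mu_t(0)|\ge t^{-3}/2$, since otherwise the claim holds. Also $\mu_t=\sum c_ik_{x_i}$, where eventually $\sum|c_i|\le\sqrt t\,\|(y_1,\dots,y_t)\|_2/\lambda\le t^2$.

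Let $j$ be least with $j^j\ge t^6$. The coefficient of $(x^{(1)})^{2j}$ in $F=(\mu_t-\mu_t(0))/\chi$ has modulus at least

$$\frac{t^{-3}(w_1/2)^j}{2\,j!}-\frac{t^2w_1^{2j}}{(2j)!}=t^{-9+o(1)}.$$

By (4) with $M=4j$, the same coefficient is at most $t^{o(1)}(\operatorname{osc}\mu_t+t^{-12})$. This proves the claim.

Next suppose that $\|\sigma_t\|$ decreases to some $v>0$. At step $t$, let $m\ge2$ be least with $m^m\ge\max(CS/L,1/v)$. Then $C^m=t^{o(1)}$, and $C^mL$ is bounded. By (3) or (8), $s_t\le t^{-1/3}$ infinitely often. Along these steps, Proposition 1 gives

$$v\le C^ms_t+C^mL/\sqrt{\beta_t}\longrightarrow0,$$

a contradiction. Hence $\|\sigma_t\|\to0$ almost surely.

Since $\mathbb E(f(x)-\mu_t(x))^2=\mathbb E\sigma_t^2(x)\to0$, the martingales $\mu_t(x)$ converge almost surely to $f(x)$ at all rational $x$. The bound $\|\mu_t\|_*\le S$ upgrades this to convergence in $C^1(D)$. As $f$ is almost surely nonconstant, $\eta(x^*)\to1$.

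Choose $\vartheta<1$ with $\vartheta\liminf\beta_t/\log t>2$. By Lemma 3 and Borel–Cantelli, (9) eventually holds with $\beta=\beta_t$ and $B^2=\vartheta\beta_t$. Eventually $\eta(x^*)\ge\vartheta$ as well, so (12) applies at every later step. Its terms $e^{-\beta_t}$ are summable.

For $\lambda>0$, Cauchy–Schwarz and (3) now give Theorem 3(a). For $\lambda=0$, (8) gives

$$\sum_t\min(1,\sqrt{\beta_T}\,s_t)\le C\ell_T^d+C\sqrt{\beta_T}\sum_{m\ge\ell_T}(m+1)^dm^{-m}\le C\ell_T^d.$$

Together with $r_t\le\operatorname{osc}f$, this proves Theorem 2(b). ∎

### 8.6. Proof of Theorem 3(b)

Clearly $\mathbb ER_T\le CT$. Suppose that $\mathbb ER_T=O(T^{1-a})$ for some $a>0$. Let $z$ maximise $\sigma_T$, and put $Y=f(z)-T^{-1}\sum_{t\le T}f(x_t)$, so that $R_T\ge TY_+$.

The posterior covariance of $(f(x_t))_{t\le T}$ is at most $\lambda I$. Given the data, $Y$ is therefore Gaussian with mean at least $-CS$ and standard deviation at least $\|\sigma_T\|-\sqrt{\lambda/T}$. By Markov's inequality and Borel–Cantelli, the posterior probability of $Y>1$ is eventually at most $T^{-a/2}$ along powers of two. Gaussian tails and the monotonicity of $\sigma_T$ give

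$$\|\sigma_T\|^2=O(1/\log T)\quad\text{almost surely}.\tag{22}$$

As in Appendix 8.5, it follows that $\mu_t\to f$ in $C^1(D)$.

The space $H$ is dense in $C^1(D)$, so the prior has full support there. Work on the event, of positive probability, that all first partial derivatives of $f$ exceed $2$ on $D$. For large $t$, the posterior mean is maximal at $\mathbf 1$ and minimal at $0$, and (1) gives

$$\rho_t^2\le\beta_t\eta(x_t)s_t^2,\qquad\rho_t=|x_t-\mathbf 1|.$$

By (22), $\beta_ts_t^2$ is bounded. Since $\eta(x)=O(|x|)$ uniformly for large $t$, the samples eventually avoid a neighbourhood of $0$.

By (3), the number $\nu$ of large $t\le T$ with $\rho_t\ge\rho$ satisfies $\nu\rho^2\le C\beta_T\log^{d+1}(\nu+1)$. Summation over dyadic $\rho$ gives

$$\sum_{t\le T}\rho_t^4=O\big(\log T\,(\log\log T)^{d+1}\big).$$

Take $h(x)=\chi(x)\big(1-d^{-1}\sum_ix^{(i)}\big)^j$ with $j=\lceil\sqrt{\log\log T}\rceil$. Then $h(0)=1$, $\|h\|\le1$ and $\|h\|_H^2\le(Cj)^j=o(\log T)$. Apart from finitely many $t$, we have $h(x_t)^2\le\varrho^{2j-4}\rho_t^4$ for a fixed random $\varrho<1$. The bracket in (21) at time $T$ is thus $o(\log T)$. Hence $\sigma_T^2(0)\log T\to\infty$, contradicting (22). ∎

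### 8.7. Proof of Theorem 4

Let $z$ minimise $k_{x_1}$ on $D'$. Given $y_1$, each process $\mu_t(x)-\mu_t(z)$ with $x\ne z$ and $t\ge1$ is a martingale of variance at most $4$. It starts at a fixed positive multiple of $y_1$. Let $\mathcal E$ be the event that all these processes stay positive forever. By Doob's inequality, there is an $M$, independent of the schedule, with $\mathbb P(\mathcal E)\ge\frac12\mathbb P(y_1\ge M)$.

As long as $z$ is the strict minimiser of the mean, its bonus is zero and it is not sampled. By induction, $\mathcal E$ is determined by the noise and the values of $f$ on $D'\setminus\{z\}$.

Choose $M'$, again independent of the schedule, so that with probability at least $\frac14\mathbb P(y_1\ge M)$ the event $\mathcal E$ occurs and all these values lie in $[-M',M']$. Given those values and the noise, $f(z)$ is Gaussian with bounded mean and a fixed positive variance. It therefore exceeds $M'+1$ with probability bounded below. In that case $r_t\ge1$ for every $t$. ∎
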